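# Stabilizing GANs' Training with Brownian Noise without Knowing the Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2023) gave a sufficient condition under which their Brownian Motion Controller (BMC) makes Dirac-GANs globally exponentially stable. Their theorem concerns a model with two parameters, and their controller is centered at the equilibrium that training is supposed to find. We improve the theorem in two steps. First, we give a necessary and sufficient condition for BMC to stabilize a smooth system of any dimension, under a growth bound at infinity, and we find the exact rate. For the usual Dirac-GANs, arbitrarily weak noise is enough. Second, we remove the need to know the equilibrium. In each dimension we construct one memoryless, zero-mean Brownian controller that reads only the current parameters and gradient. It works for every game that has an equilibrium, provided the equilibria are nondegenerate and the gradient does not decay too fast at infinity. From every initialization and for all positive gains, training converges almost surely to an equilibrium, faster than any exponential. No continuous deterministic feedback with the same inputs stabilizes all these games.

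## 1. Introduction

**Table 1.** Stability guarantees for controlled training. Here $s(A)$ is the largest real part of an eigenvalue of the Jacobian $A$ at the equilibrium.

| Result | Dimension | Uses the equilibrium | Condition on gains | Convergence |
|---|---|---|---|---|
| Luo et al. (2023) | 2 | yes | $\varrho_1^2/2>\varphi$ | global, exponential |
| Luo et al. (2026) | any | no | above a Hessian bound | local, exponential |
| Theorem 5.2 | any | yes | iff $\varrho_1^2/2>s(A)$ | global, exact rate |
| **Theorem 6.3** | **any** | **no** | **any positive gains** | **global, superexponential** |

Generative adversarial networks (GANs; Goodfellow et al., 2014) are trained by letting a generator and a discriminator follow the gradients of competing objectives. The resulting flow need not converge. It can circle its equilibrium forever even for Dirac-GANs, where each player has one parameter (Mescheder et al., 2018).

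Luo et al. (2023) proposed to stabilize this flow with multiplicative noise. Their main theorem asserts global exponential stability of Dirac-GANs when the noise gain $\varrho_1$ satisfies $\varrho_1^2/2>\varphi$, for an explicit constant $\varphi$. This leaves three gaps. The condition is not sharp, and it requires $\varrho_1>1$ whenever the data point is nonnegative. The theorem does not cover larger models. Most importantly, the noise is proportional to the displacement from the equilibrium, so the controller must be given the answer in advance.

We address all three. Theorems 5.2 and 5.3 give the exact threshold and rate of BMC. Our main result, Theorem 6.3, replaces the displacement by a function of the gradient.

The difficulty is that, near an equilibrium, the gradient is the displacement multiplied by an unknown invertible matrix. We construct one noise field that is stabilizing for all such matrices at once. For Dirac-GANs it is $y\mapsto y^3/|y|^2$, where the gradient $y$ is read as a complex number.

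## 2. Related Work

**Control of GANs' training.** Mescheder et al. (2018) and Xu et al. (2020) obtain local stability by regularization and by closed-loop control. The closest work is Luo et al. (2023). The later controller of Luo et al. (2026) is deterministic and applies to general minimax problems. Its guarantee is local and requires gains that dominate a bound on the Hessian.

**Stabilization by noise.** Mao (1994), Appleby et al. (2008) and Wu and Hu (2009) stabilize a known point, and superlinear radial noise comes from this literature. The principle that local stability and recurrence imply global stability is due to Khasminskii (2012), as is the angular decomposition in Lemma D.3. Baxendale (1991) relates global behavior to the Lyapunov exponent at a fixed point, under nondegeneracy conditions that radial noise need not satisfy.

Elamvazhuthi (2026) uses noise proportional to the squared gradient norm to find the unknown minimizer of a strongly convex function on a bounded domain. Our exploration term has the same form. In that setting the drift provides local stability, whereas here the noise must provide it.

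**Unknown control directions.** Adaptive controllers handle unknown gains by means of an internal state (Nussbaum, 1983; Mårtensson, 1991). Extremum seeking uses time-periodic probing (Grushkovskaya et al., 2018). Our controller has neither an internal state nor a clock. Lemma D.2 is a version of the finite-family results of Mårtensson (1991) and Abels, Margulis and Soifer (1995). To our knowledge, its use to build a static noise field is new.

## 3. GANs' Training as a Dynamical System

Let $x=(\phi,\theta)\in\mathbb R^d$, $d\ge2$, collect the parameters of the discriminator and the generator, who maximize $L_D$ and $L_G$ respectively. Training in continuous time is
$$\dot x=f(x),\qquad f=(\nabla_\phi L_D,\ \nabla_\theta L_G).$$
As in Luo et al. (2023), an *equilibrium* is a zero of $f$. Unless stated otherwise, $f$ is an arbitrary locally Lipschitz vector field.

## 4. Brownian Motion Controllers for GANs

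### 4.1 Preliminary

A Brownian controller turns the flow into an Itô equation
$$\mathrm dX=f(X)\,\mathrm dt+\Sigma(X)\,\mathrm dW, \tag{1}$$
with generator $\mathcal LV=\langle f,\nabla V\rangle+\frac12\operatorname{tr}(\Sigma^\top\nabla^2V\,\Sigma)$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $t_+=\max(t,0)$.

**Definition 4.1.** Let $\mathcal E$ be a finite nonempty set on which $f$ and $\Sigma$ vanish. System (1) is *globally exponentially stable at $\mathcal E$ with rate $\lambda>0$* if the following hold.

1. From every $\xi\notin\mathcal E$ there is a unique solution on $[0,\infty)$.
2. For all $x_*\in\mathcal E$ and $\delta>0$, we have $\mathbb P_\xi(\sup_t|X(t)-x_*|>\delta)\to0$ as $\xi\to x_*$.
3. From every $\xi\notin\mathcal E$, almost surely $X(t)$ converges to some $X_\infty\in\mathcal E$ and
$$\limsup_{t\to\infty}\frac{\log|X(t)-X_\infty|}{t}\le-\lambda .$$

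A solution started in $\mathcal E$ is taken to be constant.

### 4.2 Brownian Motion Controller

With the target equilibrium moved to the origin, BMC gives
$$\mathrm dX=f(X)\,\mathrm dt+\varrho_1X\,\mathrm dB_1+\varrho_2|X|^\beta X\,\mathrm dB_2. \tag{2}$$
Here $B_1,B_2$ are independent scalar Brownian motions. We allow any $\beta>0$ and any $\varrho_1,\varrho_2\ge0$ that are not both zero.

## 5. Sharp Stability Analysis for BMC and Dirac-GANs

### 5.1 Dynamic System of Dirac-GANs

A Dirac-GAN with data point $c$ has $L_D=h_1(\phi c)+h_2(\phi\theta)$ and $L_G=h_3(\phi\theta)$. Its vector field is
$$f_c(\phi,\theta)=\big(c\,h_1'(\phi c)+\theta\,h_2'(\phi\theta),\ \phi\,h_3'(\phi\theta)\big). \tag{3}$$
BMC is applied in the coordinates $x=(\phi,\tilde\theta)$, where $\tilde\theta=\theta-c$. We keep the hypotheses of Luo et al. (2023).

**Assumption 5.1.** Each $h_i'$ is Lipschitz with a constant $\alpha_i>0$. The point $(0,c)$ is an equilibrium, and $a=-h_2'(0)$ and $b=h_3'(0)$ are nonnegative.

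### 5.2 The Exact Threshold and Rate

We first treat general systems and then specialize to (3).

**Theorem 5.2** (Proof in Appendix B). *Let $f(0)=0$, and let $f$ be differentiable at $0$ with Jacobian $A$. Suppose that, for some positive definite matrix $Q$,*
$$\limsup_{|x|\to\infty}\frac{\langle Qx,f(x)\rangle}{\langle Qx,x\rangle\,(\varrho_1^2+\varrho_2^2|x|^{2\beta})}<\frac12. \tag{4}$$
*Put $\Lambda=s(A)-\varrho_1^2/2$. Then (2) has unique global solutions, and the following hold.*

*(i) If $\Lambda<0$, then (2) is globally exponentially stable at $0$ with rate $-\Lambda$.*

*(ii) If $f$ is $C^2$, then for Lebesgue-almost every initial point,*
$$\limsup_{t\to\infty}\frac{\log|X(t)|}{t}\ge\min(\Lambda,0)\quad\text{a.s.}$$

*Thus, for $C^2$ fields, global exponential stability holds if and only if $\varrho_1^2/2>s(A)$, and the best rate is $\varrho_1^2/2-s(A)$.*

Condition (4) is automatic when $\varrho_2>0$ and $|f(x)|=o(|x|^{1+2\beta})$.

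**Theorem 5.3** (Proof in Appendix C). *Let Assumption 5.1 hold. Suppose that either $\beta>1$ and $\varrho_2>0$, or $\beta=1$ and $\varrho_2^2>2\alpha_2\alpha_3/(\alpha_2+\alpha_3)$. Put*
$$k=\limsup_{\phi\to0}\frac{c\,(h_1'+h_2')(c\phi)}{\phi}.$$

*(i) If $\varrho_1^2/2>k_+$, then the Dirac-GAN with BMC is globally exponentially stable with rate $\varrho_1^2/2-k_+$.*

*(ii) If the $h_i$ are $C^3$, then it is globally exponentially stable if and only if*
$$\lambda_*:=\tfrac12\Big(\varrho_1^2-k-\sqrt{(k^2-4ab)_+}\Big)>0,$$
*and in that case $\lambda_*$ is the best rate.*

When $h_1+h_2$ is concave, as for the original, Wasserstein and least-squares losses, we have $k\le0$. Then **every $\varrho_1>0$ stabilizes training, for every $c$**.

The theorem also corrects the constant in Luo et al. (2023, Theorem 5.3). For the Wasserstein loss with $c=-1$, the $\alpha_i$ may be taken arbitrarily small, and their $\varphi$ then tends to $-1/2$. Their bound would give a rate close to $(\varrho_1^2+1)/2$, whereas the true rate is $\varrho_1^2/2$.

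## 6. Stabilizing General GANs with Unknown Equilibria

### 6.1 A Universal Noise Field

A *noise field* is a map $\sigma:\mathbb R^d\to\mathbb R^{d\times m}$ that is smooth and nonzero away from the origin and satisfies $\sigma(ty)=t\sigma(y)$ for $t\ge0$. Such a map is globally Lipschitz.

Suppose we inject the noise $\sigma(f(X))\,\mathrm dW$ near an equilibrium with Jacobian $A$. To first order, its effect on the gradient $Y=f(X)$ is
$$\mathrm dY=A\,\sigma(Y)\,\mathrm dW. \tag{5}$$
We call $\sigma$ *universal* if, for every invertible $A$, every solution of (5) tends to $0$ almost surely.

**Theorem 6.1** (Proof in Appendix D). *For $d=2$, the field $\sigma(y)=y^3/|y|^2$ on $\mathbb C=\mathbb R^2$ is universal, with $m=1$. For every $d\ge3$ there is a universal noise field with $m=d+1$.*

For $d\ge3$, the construction places finitely many guesses about $A$ in disjoint cones of gradient directions. A correct guess traps $Y$ in its cone with positive probability. A wrong guess does no lasting harm, because a local martingale that stays in a pointed cone must converge.

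### 6.2 Global Superexponential Stability

Fix a universal $\sigma$, gains $\varrho_1,\varrho_2>0$, and a positive locally Lipschitz function $\eta$ on $\mathbb R^d$. The function $\eta$ may decay as fast as we like; a default choice is $\eta(x)=\exp(-e^{|x|})$. Put
$$\rho(r)=\varrho_1\sqrt{\log(e+1/r)},\qquad \kappa(x,y)=(1+|y|^2)\min\Big\{1,\Big(\frac{2|y|}{\eta(x)}-1\Big)_+\Big\}.$$
Writing $f$ for $f(X)$, our controlled system is
$$\mathrm dX=f\,\mathrm dt+\rho(|f|)\,\sigma(f)\,\mathrm dW_1+\varrho_2|f|^2\,\mathrm dW_2+\varrho_2\,\kappa(X,f)\,X\,\mathrm dB. \tag{6}$$
The Brownian motions $W_1,W_2,B$ are independent, of dimensions $m,d,1$.

The first noise term stabilizes the equilibria, the second explores, and the third prevents escape to infinity. All three extend continuously by zero where $f=0$, so every equilibrium is preserved. The origin need not be an equilibrium.

**Assumption 6.2.** The field $f$ has at least one zero. At each zero it is differentiable with invertible Jacobian. Outside a bounded set, $|f(x)|\ge\eta(x)$.

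The zero set $\mathcal E$ is then compact and discrete, hence finite. We assume no upper bound on the growth of $f$, no monotonicity, and no sign condition on the eigenvalues of the Jacobians.

**Theorem 6.3** (Proof in Appendix E). *Let Assumption 6.2 hold.*

*(i) For all $\varrho_1,\varrho_2>0$, system (6) is globally exponentially stable at $\mathcal E$ with every rate. In particular, from every initial point outside $\mathcal E$, the solution converges almost surely to an equilibrium $X_\infty$, and*
$$\lim_{t\to\infty}\frac{\log|X(t)-X_\infty|}{t}=-\infty\quad\text{a.s.}$$

*(ii) Replace $\rho$ by the constant $\varrho_1$, so that the controller is locally Lipschitz. There are $\varrho_*,\lambda>0$, depending only on $\sigma$ and the Jacobians at the equilibria, such that (6) is globally exponentially stable at $\mathcal E$ with rate $\lambda\varrho_1^2$ whenever $\varrho_1\ge\varrho_*$ and $\varrho_2>0$.*

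For Dirac-GANs, this gives a controller that does not depend on the data.

**Corollary 6.4.** *Let $h_i\in C^2$, with $h_1'(0)=-h_2'(0)>0$ and $h_3'>0$ everywhere. Then one controller of the form (6) drives (3) to $(0,c)$ superexponentially, almost surely, for every $c\in\mathbb R$ and every initial point.*

*Proof.* The second component of $f_c$ vanishes only when $\phi=0$, and the first then equals $a(c-\theta)$. So $(0,c)$ is the only zero, and the Jacobian there has determinant $ab>0$. In the coordinates $x=(\phi,\theta)$, take
$$\eta(x)=(1-|x|)_++\min_{|t|\le1/2}|f_{t|x|}(x)|.$$
This function is positive, locally Lipschitz and independent of $c$. It satisfies $|f_c(x)|\ge\eta(x)$ for $|x|\ge\max(1,2|c|)$, so Theorem 6.3 applies. ∎

The corollary covers the saturating, non-saturating and Wasserstein losses.

The next statement shows that neither the noise nor the non-Lipschitz gain can be dropped from Theorem 6.3(i), even for affine $f$.

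**Proposition 6.5** (Proof in Appendix F).

*(i) There is no continuous $F:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ such that, for every invertible affine $f$, the zero of $f$ is globally asymptotically stable for $\dot x=F(x,f(x))$.*

*(ii) Let $S(x,y)$ be locally Lipschitz with $S(x,0)=0$, and let $f(x)=\varepsilon x$. For all small $\varepsilon>0$, a solution of $\mathrm dX=f(X)\,\mathrm dt+S(X,f(X))\,\mathrm dW$ with $X(0)\ne0$ tends to $0$ with probability zero.*

## 7. Conclusion and Discussion

We determined when BMC stabilizes training and how fast. We then showed that Brownian noise can give global stability in every dimension without knowledge of the equilibrium or its Jacobian, and without tuning the gains.

**Limitations and future directions.** Our results concern continuous time and exact gradients. The limit is a zero of $f$; when there are several, it need not be a Nash equilibrium. The rates are asymptotic, and we do not bound the time spent before fast convergence begins. The number of cones in our construction grows rapidly with $d$, so for large networks Theorem 6.3 is an existence result. Overparameterized networks with non-isolated equilibria also fall outside Assumption 6.2. Efficient universal fields, manifolds of equilibria and discrete time are left open here.

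## Appendix A: From Local to Global Stability

This appendix proves the form of Khasminskii's principle that we need. Let $\mathcal E$ be finite and nonempty, and let $f,\Sigma$ be locally Lipschitz on $\mathcal D=\mathbb R^d\setminus\mathcal E$. A *controlled path* is a solution $z:[0,1]\to\mathcal D$ of $\dot z=\Sigma(z)w$, where $w$ is a bounded measurable function of time. The letter $C$ denotes constants that may change from line to line.

**Lemma A.1.** *Suppose that solutions of (1) started in $\mathcal D$ exist and stay in $\mathcal D$ for all time. For open $O\subset\mathcal D$, let $\pi_O(x)$ be the probability of visiting $O$ from $x$. Then $\pi_O$ is lower semicontinuous, and $\pi_O(x)>0$ if a controlled path leads from $x$ into $O$.*

*Proof.* Solutions depend continuously in probability on the initial point, uniformly on bounded time intervals. The paths that visit $O$ form an open set, so $\pi_O$ is lower semicontinuous.

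Given a controlled path $z$, modify the coefficients outside a neighborhood of it so that they are bounded and Lipschitz. By Girsanov's theorem, there is an equivalent measure under which $W(t)-\varepsilon^{-1}\int_0^tw(r/\varepsilon)\,\mathrm dr$ is a Brownian motion on $[0,\varepsilon]$. Under this measure, $Z(t)=X(\varepsilon t)$ satisfies
$$\mathrm dZ=\Sigma(Z)w\,\mathrm dt+\varepsilon f(Z)\,\mathrm dt+\sqrt\varepsilon\,\Sigma(Z)\,\mathrm d\widetilde W,\qquad 0\le t\le1,$$
for a Brownian motion $\widetilde W$. Doob's and Gronwall's inequalities give $\widetilde{\mathbb E}\sup_t|Z-z|^2=O(\varepsilon)$. For small $\varepsilon$, the process $Z$ therefore stays in any prescribed tube around $z$ with positive probability, under either measure. In a thin tube the modification has no effect, and $Z(1)\in O$. ∎

**Lemma A.2.** *Write $r=|x-x_*|$, and consider the following conditions.*

- *(H1) Near each $x_*\in\mathcal E$, we have $|f|\le Cr$ and $|\Sigma|^2\le Cr^2\log(1/r)$.*
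- *(H2) Outside some ball there is a $C^2$ function $H>0$ with $\mathcal LH\le0$ and $H(x)\to\infty$ as $|x|\to\infty$.*
- *(H3) On a punctured neighborhood of each $x_*\in\mathcal E$ there is a $C^2$ function $V$ with $C^{-1}r^p\le V\le Cr^p$ and $\mathcal LV\le-p\lambda V$, for some $p>0$.*
- *(H4) From every point of $\mathcal D$, controlled paths come arbitrarily close to $\mathcal E$.*

*Under (H1) and (H2), solutions started in $\mathcal D$ are unique and stay in $\mathcal D$ for all time. Under all four conditions, with $\lambda>0$, system (1) is globally exponentially stable at $\mathcal E$ with rate $\lambda$.*

*Proof.* **Existence.** Choose a $C^2$ function $\Phi\ge1$ on $\mathcal D$ that equals $\log(1/r)$ near each $x_*$ and equals $H$ for large $|x|$. By (H1) and (H2), $\mathcal L\Phi\le C\Phi$. So $e^{-Ct}\Phi(X(t))$ is a nonnegative local supermartingale during the lifetime of the unique local solution. Since $\Phi\to\infty$ at $\mathcal E$ and at infinity, that lifetime is infinite.

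**Local convergence.** Let $\mathcal G$ be the event described in item 3 of Definition 4.1. It is invariant under time shifts. Take $\delta$ small, start with $0<|\xi-x_*|<\delta$, and let $\tau$ be the first time that $|X-x_*|=\delta$. By (H3), $e^{p\lambda(t\wedge\tau)}V(X(t\wedge\tau))$ is a nonnegative supermartingale. Hence
$$\mathbb P_\xi(\tau<\infty)\le C\,(|\xi-x_*|/\delta)^p,$$
which proves item 2. The supermartingale is almost surely bounded, so $\mathcal G$ holds almost surely on $\{\tau=\infty\}$. Thus $\mathbb P_\xi(\mathcal G)\ge1/2$ on $\overline O\cap\mathcal D$, where $O$ is a union of small punctured open balls around the points of $\mathcal E$.

**A uniform bound.** By the strong Markov property, $\mathbb P_\xi(\mathcal G)\ge\pi_O(\xi)/2$. By (H4) and Lemma A.1, $\pi_O$ is positive and lower semicontinuous. It equals $1$ on $O$, and $\{|x|\le N\}\setminus(O\cup\mathcal E)$ is compact. Hence $\mathbb P_\xi(\mathcal G)\ge c_N>0$ for all $\xi\in\mathcal D$ with $|\xi|\le N$.

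**Recurrence.** Let $K$ be a large closed ball. Started at an integer time and stopped on hitting $K$, the process $H(X(t))$ is a nonnegative local supermartingale, so it converges. Thus either $X$ visits $K$ at arbitrarily large times, or $H(X(t))$ has a finite limit. In both cases $\liminf_t|X(t)|<\infty$.

Fix $N$ and let $T_n=\inf\{t\ge n:|X(t)|\le N\}$. On $\{T_n<\infty\}$ we have $\mathbb P(\mathcal G\mid\mathcal F_{T_n})\ge c_N$. By Lévy's zero-one law, $\mathcal G$ holds almost surely on the event that all $T_n$ are finite. The union of these events over integers $N$ has probability one. ∎

## Appendix B: Proof of Theorem 5.2

For a positive definite matrix $P$ and $V=\langle Px,x\rangle^{p/2}$, the generator of (2) gives
$$\mathcal LV=pV\left[\frac{\langle Px,f(x)\rangle}{\langle Px,x\rangle}-\frac{1-p}{2}\big(\varrho_1^2+\varrho_2^2|x|^{2\beta}\big)\right]. \tag{7}$$
Take $\mathcal E=\{0\}$. Condition (H1) is clear. Condition (H2) follows from (4) and (7) with $P=Q$ and small $p$. Radial segments avoiding the origin are controlled paths, which gives (H4). In particular, global solutions exist and are unique.

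**Part (i).** Write $s=s(A)$. For $\varepsilon>0$, Lyapunov's theorem provides a positive definite $P$ with $\langle Px,Ax\rangle\le(s+\varepsilon)\langle Px,x\rangle$. For $0<p<1$, the bracket in (7) is then at most $s+2\varepsilon-(1-p)\varrho_1^2/2$ near $0$. So (H3) holds for every $\lambda\in(0,-\Lambda)$. Apply Lemma A.2 along a sequence $\lambda\uparrow-\Lambda$.

**Part (ii).** Fix $\gamma<\min(\Lambda,0)$. Let $X^x$ be a jointly measurable version of the solutions from the points $x$, all driven by the same noise. For $\varepsilon\in(0,1]$ to be chosen, put
$$S_x=\{|X^x(t)|\le\varepsilon e^{\gamma t}\text{ for all }t\ge0\}.$$
Choose a complex row vector $\ell$ with $\ell A=(s+i\omega)\ell$ for some real $\omega$, and a real unit vector $v$ with $\ell v=1$.

*Step 1: for small $\varepsilon$, we have $\mathbb P(S_x\cap S_{x+hv})\le1/2$ for all $x$ and all $h\ne0$.*

Let $\tau$ be the first time at which either solution exceeds $\varepsilon e^{\gamma t}$ in norm. Before $\tau$, the difference $\Delta=X^{x+hv}-X^x$ satisfies
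$$\mathrm d\Delta=(A+K(t))\Delta\,\mathrm dt+\varrho_1\Delta\,\mathrm dB_1+N(t)\Delta\,\mathrm dB_2.$$
Here $A+K$ and $N$ are the Jacobians of $f$ and of $\varrho_2|x|^\beta x$, averaged over the segment between the two solutions. Therefore
$$\|K(t)\|+\|N(t)\|\le\delta e^{-\mu t},\qquad \delta=C\varepsilon^{\min(1,\beta)},\quad \mu=|\gamma|\min(1,\beta).$$
Set $K=N=0$ from time $\tau$ on, and let $Z$ solve
$$\mathrm dZ=(A-sI+K)Z\,\mathrm dt+NZ\,\mathrm dB_2,\qquad Z(0)=hv.$$
By Itô's formula, $\Delta=e^{\Lambda t+\varrho_1B_1(t)}Z$ before $\tau$. Since $\gamma<\Lambda$ and $B_1(t)/t\to0$, we have $Z(t)\to0$ almost surely on $S_x\cap S_{x+hv}$.

Let $m_T=\sup_{t\le T}(1+t)^{-d}\|Z(t)\|_{L^2}$, which is finite. Since $\|e^{t(A-sI)}\|\le C(1+t)^d$, variation of constants and the Itô isometry give
$$m_T\le C|h|+C\delta\,m_T,$$
with $C$ independent of $T,x,h,\varepsilon$. For small $\varepsilon$, it follows that $\|Z(t)\|_{L^2}\le C|h|(1+t)^d$.

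Next, $e^{-i\omega t}\ell Z(t)=h+J(t)$, where
$$J(t)=\int_0^te^{-i\omega r}\ell\,\big(KZ\,\mathrm dr+NZ\,\mathrm dB_2\big),\qquad \sup_t\|J(t)\|_{L^2}\le C\delta|h|.$$
If $Z\to0$, then $J\to-h$. Fatou's lemma gives $\mathbb P(Z\to0)\le C^2\delta^2$, which is at most $1/2$ for small $\varepsilon$.

*Step 2: the set $\mathcal N=\{x:\mathbb P(S_x)>1/2\}$ is Lebesgue null.*

The indicator of $S_x$ belongs to $L^1(\mathbb R^d\times\Omega)$, since it vanishes for $|x|>\varepsilon$. By Step 1 and the continuity of translation in $L^1$,
$$\int\big(\mathbb P(S_x)-\tfrac12\big)_+\mathrm dx\le\int\mathbb P(S_x\setminus S_{x+hv})\,\mathrm dx\longrightarrow0\qquad(h\to0).$$

*Step 3: conclusion.*

An Itô equation whose coefficients are compactly supported and have Hölder continuous first derivatives generates a flow of $C^1$ diffeomorphisms (Kunita, 1990, Section 4.6). This applies to (2) after a smooth cutoff outside any ball. Preimages of null sets under $C^1$ diffeomorphisms are null. Applying Fubini's theorem and letting the ball grow, we find that for almost every $\xi$, almost surely $X^\xi(n)\notin\mathcal N$ for all integers $n\ge0$.

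Fix such a $\xi$, and let $F_j=\{|X^\xi(t)|\le\varepsilon e^{\gamma t}\text{ for all }t\ge j\}$. Since $\gamma<0$, the Markov property gives $\mathbb P(F_j\mid\mathcal F_n)\le1/2$ for $n\ge j$. By Lévy's zero-one law, $\mathbb P(F_j)=0$ for every $j$. Hence $\limsup_tt^{-1}\log|X^\xi(t)|\ge\gamma$ almost surely. Let $\gamma\uparrow\min(\Lambda,0)$ along a sequence. ∎

## Appendix C: Proof of Theorem 5.3

Take $Q=\operatorname{diag}(\alpha_3^2,\alpha_2^2)$. The bound $|h_i'(t)|\le|h_i'(0)|+\alpha_i|t|$ gives, as $|x|\to\infty$,
$$\langle Qx,f(x)\rangle\le\alpha_2\alpha_3(\alpha_2+\alpha_3)\,\phi^2\tilde\theta^2+O(|x|^3).$$
By Cauchy–Schwarz, $\langle Qx,x\rangle|x|^2\ge(\alpha_2+\alpha_3)^2\phi^2\tilde\theta^2$. Hence
$$\frac{\langle Qx,f(x)\rangle}{\langle Qx,x\rangle}\le\frac{\alpha_2\alpha_3}{\alpha_2+\alpha_3}|x|^2+O(|x|),$$
and (4) holds in both cases of the theorem. As in Appendix B, conditions (H1), (H2) and (H4) follow. None of them uses differentiability.

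Near $x=0$, the Lipschitz bounds give
$$f(x)=\big(c\,(h_1'+h_2')(c\phi)-a\tilde\theta,\ b\phi\big)+O(|x|^2). \tag{8}$$
Take $P=\operatorname{diag}(b+\varepsilon,a+\varepsilon)$. The cross term in $\langle Px,f(x)\rangle$ is $\varepsilon(b-a)\phi\tilde\theta$, whose absolute value is at most $\sqrt{\varepsilon\max(a,b)}\,\langle Px,x\rangle$. Therefore
$$\limsup_{x\to0}\frac{\langle Px,f(x)\rangle}{\langle Px,x\rangle}\le k_++\sqrt{\varepsilon\max(a,b)}.$$
By (7), with $\varepsilon$ and $p$ small, (H3) holds for every positive $\lambda<\varrho_1^2/2-k_+$. Lemma A.2 gives (i).

If the $h_i$ are $C^3$, then $f$ is $C^2$, and (8) gives
$$A=\begin{pmatrix}k&-a\\ b&0\end{pmatrix},\qquad s(A)=\tfrac12\Big(k+\sqrt{(k^2-4ab)_+}\Big).$$
Part (ii) now follows from Theorem 5.2. ∎

## Appendix D: Proof of Theorem 6.1

A solution of (5) started away from $0$ never reaches $0$, because $\log|Y|$ has bounded drift and diffusion coefficients. For a unit vector $u$ and $0\le\nu<\pi/2$, write
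$$\mathcal C(u,\nu)=\{y:\langle u,y\rangle\ge|y|\cos\nu\}.$$

**Lemma D.1.** *Let $\sigma$ be a noise field and let $A$ be invertible. On the event that a solution of (5) never leaves $\mathcal C(u,\nu)$, it tends to $0$ almost surely.*

*Proof.* Start in the cone, and let $\tau$ be the exit time. If $|w-u|\le\cos\nu$, then $\langle w,Y(t\wedge\tau)\rangle$ is a nonnegative local martingale, so it converges. These vectors $w$ span $\mathbb R^d$, so $Y(t\wedge\tau)$ converges.

A convergent continuous local martingale has finite quadratic variation. Thus $\int_0^\tau|A\sigma(Y)|^2\,\mathrm dt<\infty$. On $\{\tau=\infty\}$ the limit must be a zero of $\sigma$, and so it is $0$. ∎

### D.1 Dimension two

Write $Az=a_1z+a_2\bar z$ with $a_1,a_2\in\mathbb C$. The tangential component of $A\sigma$ at $e^{i\vartheta}$ is
$$g(\vartheta)=\operatorname{Im}\big(a_1e^{2i\vartheta}+a_2e^{-4i\vartheta}\big).$$
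It satisfies $g(\vartheta)+g(\vartheta+\pi/3)+g(\vartheta+2\pi/3)=0$. So $g$ has a zero in every closed arc of length $2\pi/3$.

On the ray through such a zero, $A\sigma(y)$ is a fixed real multiple of $y$. A geometric Brownian motion along that ray therefore solves (5). By uniqueness, a solution that meets the ray stays on it.

Every nonzero initial point lies on one of these rays, or in a sector of opening at most $2\pi/3$ bounded by two of them. The solution cannot leave that ray or closed sector, so Lemma D.1 applies. ∎

### D.2 Dimension at least three

**Lemma D.2.** *There are $\nu\in(0,\pi/4)$, unit vectors $u_1,\dots,u_n$ and invertible matrices $M_1,\dots,M_n$ with the following properties.*

1. *The cones $\mathcal C(u_j,2\nu)$ intersect pairwise only at $0$.*
2. *For every invertible $A$ there is a $j$ such that $AM_j$ has eigenvalues $0<g_1<\dots<g_d$, and $g_1$ has an eigenvector in the interior of $\mathcal C(u_j,\nu)$.*

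*Proof.* By compactness, choose finitely many pairs $(U_j,R_j)$ of orthogonal matrices such that every orthogonal pair $(U,R)$ satisfies $\|U-U_j\|,\|R-R_j\|\le1/(4d)$ for some $j$. By perturbing a finer net, we may assume that the vectors $u_j=R_je_1$ are distinct. Choose $\nu$ so that property 1 holds. For $\delta\in(0,1)$ to be fixed, put
$$\Gamma=\operatorname{diag}(1,\delta,\dots,\delta^{d-1}),\qquad M_j^{-1}=R_j\Gamma U_j^\top .$$

Given $A$, take a singular value decomposition $A^{-1}=USR^\top$, with $S=\operatorname{diag}(s_1,\dots,s_d)$ and $s_1\ge\dots\ge s_d>0$. Choose $j$ for the pair $(U,R)$. Then
$$(AM_j)^{-1}=R_jTR_j^\top,\qquad T=\Gamma O_1SO_2,$$
where $O_1=U_j^\top U$ and $O_2=R^\top R_j$ are orthogonal and within $1/(4d)$ of $I$.

Fix $1\le l\le d$ and pass to the $l$-th exterior power. Write $\omega=e_1\wedge\dots\wedge e_l$. We have three facts:

- A positive multiple of $\bigwedge^l\Gamma$ is within $\delta$ of $\omega\omega^\top$.
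- The matrix $(s_1\cdots s_l)^{-1}\bigwedge^lS$ has norm one and fixes $\omega$.
- The matrices $\bigwedge^lO_i$ are orthogonal and within $l/(4d)\le1/4$ of the identity.

Hence a positive multiple of $\bigwedge^lT$ is within $\delta$ of the compact set
$$\{\omega\zeta^\top:\ |\zeta|\le1,\ \langle\zeta,\omega\rangle\ge1/2\},$$
which does not depend on $A$.

Each member of this set has an algebraically simple eigenvalue in $[1/2,1]$ with eigenvector $\omega$, and its other eigenvalues are zero. By compactness and the continuity of eigenvalues and simple eigenprojections, we can fix $\delta$, independently of $A$, so that the following holds for every $l$. The matrix $\bigwedge^lT$ has a simple eigenvalue of strictly largest modulus and positive real part. Since the matrix is real, this eigenvalue is real. It has an eigenvector at an angle less than $\nu$ from $\omega$.

Order the eigenvalues $t_1,\dots,t_d$ of $T$ by nonincreasing modulus. The eigenvalues of $\bigwedge^lT$ are their products over $l$ distinct indices. So $t_1\cdots t_l>0$ for all $l$, and $|t_l|>|t_{l+1}|$ for $l<d$. Thus $t_1>\dots>t_d>0$. Take $g_l=1/t_l$. The case $l=1$, after applying $R_j$, locates the eigenvector. ∎

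**The field.** Write $\mathcal C_j=\mathcal C(u_j,\nu)$ and $\mathcal C_j'=\mathcal C(u_j,2\nu)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\cos2\nu]$ and equals $1$ exactly on $[\cos\nu,\infty)$. Put $\chi_j(y)=\chi(\langle u_j,y\rangle/|y|)$ and
$$\sigma(y)=\Big[\ \sum_j\chi_j(y)M_jy\ \ \Big|\ \ \Big(1-\sum_j\chi_j(y)\Big)|y|\,I_d\ \Big].$$
On $\mathcal C_j$ this equals $[\,M_jy\mid0\,]$. On the open set $\mathcal R=\mathbb R^d\setminus\bigcup_j\mathcal C_j$ it has rank $d$. So $\sigma$ is a noise field.

The set $\mathcal R$ is connected. Indeed, a path on the unit sphere can be diverted around each cap $\mathcal C_j'$ along its boundary, which is a $(d-2)$-sphere and is connected for $d\ge3$.

Fix an invertible $A$ and take $j$ from Lemma D.2. Let $v_1,\dots,v_d$ be eigenvectors of $AM_j$ for $g_1,\dots,g_d$, with $v_1$ in the interior of $\mathcal C_j$.

*Step 1: a trap.* Write $y=\sum_iy_iv_i$, and let $O_\varepsilon=\{y:|y_i|<\varepsilon y_1\text{ for all }i\ge2\}$. For some $\varepsilon_0>0$, the set $\overline{O_{\varepsilon_0}}\setminus\{0\}$ lies in the interior of $\mathcal C_j$.

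Let $W^0$ be the first component of $W$. Until it leaves $\mathcal C_j$, the solution is $Y_i(t)=y_i\exp(g_iW^0(t)-g_i^2t/2)$. Since $g_i^2>g_1^2$ for $i\ge2$, the variable
$$\Xi=\max_{i\ge2}\ \sup_{t\ge0}\ \exp\Big((g_i-g_1)W^0(t)-\tfrac12(g_i^2-g_1^2)t\Big)$$
is almost surely finite. Choose $\varepsilon$ with $\mathbb P(\varepsilon\Xi\le\varepsilon_0)\ge1/2$, and put $O=O_\varepsilon$. From every point of $\overline O\setminus\{0\}$, with probability at least $1/2$ the solution stays in $\mathcal C_j$ and tends to $0$. Consequently $\mathbb P_y(Y\to0)\ge\pi_O(y)/2$ for all $y\ne0$.

*Step 2: $\pi_O>0$ on $\mathcal R$.* The cone $\mathcal C_j$ contains no line, so some point $y_*=v_1+t_*v_2$ lies on its boundary. By convexity, the curve
$$z(t)=e^{-g_1t}\big(v_1+t_*e^{-(g_2-g_1)t}v_2\big),\qquad t\ge0,$$
stays in $\mathcal C_j$. It solves $\dot z=-AM_jz$ and eventually enters $O$. After rescaling time, an initial piece of it is a controlled path for (5) from $y_*$ into $O$.

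By Lemma A.1, $\pi_O$ is positive on a neighborhood of $y_*$. That neighborhood contains a nonempty open set $O'\subset\mathcal R$. Since $A\sigma$ has full rank on $\mathcal R$, every polygonal path in $\mathcal R$ is controlled. So $O'$ is visited with positive probability from every point of $\mathcal R$. The Markov property, applied at rational times, gives $\pi_O>0$ on $\mathcal R$.

*Step 3: conclusion.* Let $\mathcal K$ be the set of nonzero points outside the interiors of all the $\mathcal C_i'$. Its intersection with the unit sphere is a compact subset of $\mathcal R$. The function $\pi_O$ is lower semicontinuous and invariant under positive scaling. Hence $\mathbb P_y(Y\to0)\ge c_0$ on $\mathcal K$, for some $c_0>0$.

A solution started in the interior of some $\mathcal C_i'$ either reaches $\mathcal K$ or never leaves $\mathcal C_i'$. In the second case it tends to $0$ by Lemma D.1. So $\mathbb P_y(Y\to0)\ge c_0$ for every $y$. By Lévy's zero-one law, this probability is $1$. This proves Theorem 6.1. ∎

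### D.3 A Lyapunov function

To pass to nonlinear systems, we need a quantitative form of universality. Let $\mathcal L_A$ be the generator of (5).

**Lemma D.3.** *Let $\sigma$ be universal and let $A$ be invertible. There are $p,\lambda>0$ and a smooth positive function $V$ on $\mathbb R^d\setminus\{0\}$, positively homogeneous of degree $p$, with $\mathcal L_AV\le-3p\lambda V$.*

*Proof.* By homogeneity, $\Theta=Y/|Y|$ is a diffusion on the unit sphere with smooth coefficients. Let $P_t$ be its semigroup. We identify functions on the sphere with homogeneous functions of degree zero. The function $q=\mathcal L_A\log|\cdot|$ is one of these, and
$$\log|Y(t)|-\log|Y(0)|-\int_0^tq(\Theta(r))\,\mathrm dr$$
is a square-integrable martingale.

We claim that, for some $T>0$, the function $q_T=T^{-1}\int_0^TP_tq\,\mathrm dt$ is negative everywhere. Otherwise there are points $w_n$ on the sphere with $q_n(w_n)\ge0$. Let $\mu$ be a weak limit point of the measures $n^{-1}\int_0^nP_t(w_n,\cdot)\,\mathrm dt$. Then $\mu$ is invariant and $\int q\,\mathrm d\mu\ge0$.

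Start $Y$ with law $\mu$. The increments $\zeta_n=\log|Y(n)|-\log|Y(n+1)|$ form a stationary integrable sequence with mean $-\int q\,\mathrm d\mu\le0$. By universality, their partial sums $S_n$ tend to $+\infty$ almost surely. Kesten (1975) proved that, for any stationary sequence, $\liminf_nS_n/n>0$ almost surely on $\{S_n\to+\infty\}$. By Birkhoff's theorem the mean is then positive. This contradiction proves the claim.

Choose $\lambda>0$ with $q_T\le-4\lambda$. The function $P_tq$ is smooth in time and space, and satisfies $\partial_tP_tq=\mathcal L_AP_tq$. Put
$$\Psi(y)=\log|y|+\int_0^T(1-t/T)\,P_tq(y)\,\mathrm dt .$$
Integration by parts gives $\mathcal L_A\Psi=q+(q_T-q)\le-4\lambda$. For $V=e^{p\Psi}$,
$$\mathcal L_AV=pV\Big(\mathcal L_A\Psi+\frac p2\,\big|(A\sigma)^\top\nabla\Psi\big|^2\Big).$$
The squared norm is homogeneous of degree zero, hence bounded. Any sufficiently small $p$ works. ∎

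## Appendix E: Proof of Theorem 6.3

We verify the conditions of Lemma A.2 for both choices of $\rho$. The coefficients of (6) are locally Lipschitz off $\mathcal E$.

**(H1).** Near $x_*\in\mathcal E$, the norm $|f(x)|$ is comparable to $r=|x-x_*|$. There we have $\kappa(x,f(x))=0$ and $\rho(|f|)^2\le C\log(1/r)$, which gives (H1).

**(H2).** Take $H=|x|^{1/2}$. For large $|x|$, Assumption 6.2 gives $\kappa=1+|f|^2$. The radial noise therefore contributes exactly $-\frac18\varrho_2^2(1+|f|^2)^2H$ to $\mathcal LH$. Since $\rho(t)^2t^2\le C(1+t^2)$, the remaining terms contribute at most
$$C\left(\frac{|f|}{|x|}+\frac{1+|f|^2+|f|^4}{|x|^2}\right)H\le\frac{C}{|x|}\,(1+|f|^2)^2H .$$
So $\mathcal LH\le0$ for large $|x|$.

**(H4).** The segment from $x$ to a nearest point of $\mathcal E$ meets $\mathcal E$ only at its endpoint. Every shorter initial piece is a controlled path, because $\varrho_2|f|^2I_d$ is invertible along it.

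**(H3).** Let $A$ be the Jacobian at $x_*$, and take $V,p,\lambda$ from Lemma D.3. Put $z=x-x_*$ and $\widetilde V(x)=V(Az)$. By homogeneity, $\widetilde V$ is comparable to $|z|^p$, and
$$|\nabla\widetilde V|\le C\widetilde V/|z|,\qquad|\nabla^2\widetilde V|\le C\widetilde V/|z|^2.$$
Since $\sigma$ is Lipschitz, $\sigma(f(x))=\sigma(Az)+o(|z|)$. Thus, near $x_*$,
$$\tfrac12\operatorname{tr}\big(\sigma(f)^\top\nabla^2\widetilde V\,\sigma(f)\big)=(\mathcal L_AV)(Az)+o(1)\widetilde V\le-2p\lambda\widetilde V .$$
The drift contributes at most $C\widetilde V$, the second noise term contributes $O(|z|^2)\widetilde V$, and the third vanishes. So there is a constant $K>0$, depending only on $\sigma$ and $A$, such that near $x_*$
$$\mathcal L\widetilde V\le p\,\big(K-2\lambda\,\rho(|f|)^2\big)\widetilde V . \tag{9}$$
Replace $\lambda$ by its minimum and $K$ by its maximum over the finite set $\mathcal E$.

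In case (i), $\rho(|f(x)|)\to\infty$ as $x\to x_*$. Hence (9) gives (H3) with any prescribed rate on a small enough neighborhood. Applying Lemma A.2 to each positive integer rate proves (i).

In case (ii), (9) gives (H3) with rate $\lambda\varrho_1^2$ as soon as $\varrho_1\ge\varrho_*:=\sqrt{K/\lambda}$. Lemma A.2 proves (ii). ∎

## Appendix F: Proof of Proposition 6.5

**Part (i).** Suppose that such an $F$ exists. Then $F(x,y)\ne0$ whenever $y\ne0$. Otherwise $x$ would be a second rest point for the field $f(z)=z-x+y$.

For orthogonal $A$, the maps $x\mapsto F(tx,Ax)$, $0\le t\le1$, therefore have no zeros away from the origin. By homotopy invariance of the degree, the index of $x\mapsto F(x,Ax)$ at $0$ equals $\det A$ times the index of $F(0,\cdot)$.

An asymptotically stable equilibrium of a continuous vector field on $\mathbb R^d$ has index $(-1)^d$ (Krasnosel'skii and Zabreiko, 1984, Theorem 52.1; see also Coron, 2007, Section 11.1). This cannot hold for both signs of $\det A$.

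**Part (ii).** Near $(0,0)$ we have $|S(x,y)|\le L|y|$ for some $L>0$. Take $0<\varepsilon<2/L^2$. While $X$ is near $0$, the process $\log|X|$ has bounded drift and diffusion coefficients, so $X$ does not reach $0$ in finite time. The drift there is
$$\varepsilon+\frac{|S|^2}{2|X|^2}-\frac{|S^\top X|^2}{|X|^4}\ \ge\ \varepsilon-\frac{L^2\varepsilon^2}{2}>0 .$$
On the event $\{X\to0\}$, the martingale part of $\log|X|$ has quadratic variation $O(t)$, so it is $o(t)$ almost surely. Then $\log|X(t)|\to+\infty$ almost surely on that event, which must therefore have probability zero. ∎
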